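\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\tOh}{\widetilde{\mathcal{O}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\head}[1]{\vspace{3mm}\noindent\textbf{#1}}

\begin{document}

\title{R\'enyi Entropy Estimation by Grover Iterations of Random Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Zhang, and Li showed that the $\alpha$-R\'enyi entropy of a distribution on $n$ points can be estimated to additive error $\epsilon$ with $\tOh(n^{1-\frac1{2\alpha}}/\epsilon+\sqrt n/\epsilon^{1+\frac1{2\alpha}})$ calls to a state-preparation unitary when $\alpha>1$, and with $\tOh(n^{\frac1{2\alpha}}/\epsilon^{1+\frac1{2\alpha}})$ calls when $0<\alpha<1$. We give a short proof of this theorem whose only quantum tools are Grover iterations and ordinary amplitude estimation. It rests on an exact identity that writes $p^\alpha$ as a positive combination of products of Grover success probabilities. One non-adaptive algorithm covers both ranges of $\alpha$. It needs no singular value transformation, no variable-time estimation, no sorting of the probabilities by size, and no preliminary estimate of the answer. The same identity also yields the sharper bounds for distributions found recently by Xiong, Gao, Wang, and Li.
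\end{abstract}

\section{Introduction}

\noindent\textbf{Motivations.}
How much faster can a quantum computer measure the randomness of a source, if it may run the source coherently? A standard test case is the R\'enyi entropy. For a distribution $\p=(p_i)_{i=1}^n$ and an order $\alpha>0$, $\alpha\ne1$, it is given by
\begin{equation}
H_\alpha(\p):=\frac{\log P_\alpha}{1-\alpha},\qquad P_\alpha:=\sum_{i=1}^n p_i^\alpha .
\end{equation}
For non-integer $\alpha$, a classical estimator needs $n^{\max\{1,1/\alpha\}-o(1)}$ samples even for constant error~\cite{AOST}. The main theorem of Wang, Zhang, and Li~\cite[Theorem~1]{WZL} states that, given a unitary preparing $\sum_i\sqrt{p_i}\ket i$ and its inverse, additive error $\epsilon$ can be achieved with probability $2/3$ using
\begin{equation}\label{eq:WZL}
\tOh\Bigl(\frac{n^{1-\frac1{2\alpha}}}{\epsilon}+\frac{\sqrt n}{\epsilon^{1+\frac1{2\alpha}}}\Bigr)\ \text{ queries if }\alpha>1,
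\qquad
\tOh\Bigl(\frac{n^{\frac1{2\alpha}}}{\epsilon^{1+\frac1{2\alpha}}}\Bigr)\ \text{ queries if }0<\alpha<1 .
\end{equation}
Their proof and its later improvement~\cite{XGWL} follow a common plan. The unknown $p_i$ are sorted coherently into dyadic ranges by approximate threshold tests. On each range, a bounded polynomial approximation of a power function is applied by quantum singular value transformation (QSVT)~\cite{GSLW}. For $\alpha>1$, an outer loop first locates $P_\alpha$ up to a constant factor. Each step needs its own construction and error analysis. We show that all three can be dropped.

\head{Contributions.}
We prove the following form of the theorem.

\begin{theorem}[Main theorem]\label{thm:main}
Fix $\alpha>0$, $\alpha\neq1$. Given the oracle of Definition~\ref{defn:oracle} and $\epsilon\in(0,1)$, a quantum algorithm can estimate $H_\alpha(\p)$ to additive error $\epsilon$, with probability at least $2/3$, using
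\begin{itemize}
\item $\tOh\bigl(n^{1-\frac1{2\alpha}}/\epsilon\bigr)$ queries if $\alpha>1$ (Theorem~\ref{thm:large});
\item $\tOh\bigl(n^{\frac1{2\alpha}}/\epsilon^{\max\{1,\frac1{2\alpha}\}}\bigr)$ queries if $0<\alpha<1$ (Theorem~\ref{thm:small}).
\end{itemize}
\end{theorem}

Both bounds are at most those in Eq.~\eqref{eq:WZL}, so Theorem~\ref{thm:main} contains \cite[Theorem~1]{WZL}.\footnote{Larger $\epsilon$ needs no new argument. If $\epsilon\ge\log n$, output $0$. If $1\le\epsilon<\log n$, use error $1/2$, which changes the bounds by a power of $\log n$. The failure probability can be lowered to $\delta$ by taking the median of $\Oh(\log(1/\delta))$ runs.} Our contribution is the proof: the improvement over Eq.~\eqref{eq:WZL} is already known from~\cite{XGWL}. The one result that we quote without proof is the amplitude estimation theorem of~\cite{BHMT}.

\head{Techniques.}
Write $p_i=\sin^2\theta_i$. With $k$ Grover iterations that mark the label $i$, one can toss a coin of bias $\sin^2(k\theta_i)$. We show that for $m=\lceil2\alpha\rceil$,
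\[
p_i^\alpha=\sum_{k_1,\dots,k_m\ge1}w_{k_1,\dots,k_m}\,\sin^2(k_1\theta_i)\cdots\sin^2(k_m\theta_i),
\]
where the weights are positive and depend only on $\alpha$. We group the terms by the dyadic size $K$ of $\max_lk_l$. Up to a known factor, the contribution of a group to $P_\alpha$ is the acceptance probability of a simple experiment: draw $i$ and $k_1,\dots,k_m$, toss the $m$ coins, and accept if all show $1$. We run amplitude estimation on each group, with the same query budget for all groups, and add the results.

Two features keep the analysis short. First, the groups are defined by numbers that the algorithm chooses, so it never has to find out how large $p_i$ is. Second, the groups with small $K$ carry large weights, but they rarely accept when $P_\alpha$ is small. Amplitude estimation is automatically more accurate on rare events, and this removes the need to know $P_\alpha$ roughly in advance. Table~\ref{tab:main} compares the ingredients.

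\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\hline
Reference & QSVT polynomials & Sorting the $p_i$ by size & Variable-time estimation & Rough estimate of $P_\alpha$\\
\hline\hline
\cite{WZL} & yes & yes & yes & annealing\\
\cite{XGWL} & yes & yes & no & binary search\\
\hline
\textbf{this paper} & no & no & no & none\\
\hline
\end{tabular}
\caption{Ingredients of proofs that give both bounds in Eq.~\eqref{eq:WZL}.}
\label{tab:main}
\end{table}

\head{Related work.}
We work in the following input model.

\begin{definition}[State-preparation access]\label{defn:oracle}
An oracle for $\p$ is a unitary $U$ such that
\[
U\ket{\mathbf 0}=\ket\psi=\sum_{i=1}^n\sqrt{p_i}\,\ket i\ket{\phi_i}
\]
for some unit vectors $\ket{\phi_i}$. A query is one use of $U$ or $U^\dagger$.
\end{definition}

This covers the purified access of Gily\'en and Li~\cite{GL}. The oracle $U_{\mathrm{pure}}$ of~\cite{WZL} is the case in which the second register is absent.

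Quantum estimators for $H_\alpha$ begin with Li and Wu~\cite{LW}, and QSVT entered the subject through~\cite{GL}. After~\cite{WZL}, Shin and Jeong~\cite{SJ} treated Shannon entropy with a separate amplitude estimation for each range of $p_i$. Chen, Gao, Li, Wang, and Wang~\cite{CGLWW} developed this into a multi-level framework, which Huang et al.~\cite{HLZWZ} carried over to density matrices. The work closest to ours is that of Xiong, Gao, Wang, and Li~\cite{XGWL}, who use the multi-level framework to obtain the second bound of Theorem~\ref{thm:main}, and $\tOh(n^{\max\{1/2,1-1/\alpha\}}/\epsilon)$ for $\alpha>1$. They also prove near-optimality for $\alpha\le1/2$ under purified access. The idea of drawing $i$ uniformly instead of from $\p$ appears in their algorithm for $\alpha<1$. For orders below one, Gao, Xiong, and Li~\cite{GXL} estimate the related Tsallis entropy by combining estimates of the probabilities with quantum mean estimation.

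Our ingredients also have earlier sources. Running a random number of Grover iterations goes back to~\cite{BBHT}, and estimating dyadic pieces of a mean separately goes back to~\cite{Heinrich,Montanaro}. Averaging $\cos(k\theta)$ over the endpoint $k$ of a random walk is the device behind Carne's formula~\cite{Carne} and quantum fast-forwarding~\cite{AS}. The integral in Eq.~\eqref{eq:integral} is a classical formula for fractional powers~\cite{BBW}. For $m=1$, our weights are proportional to the kernel of the fractional discrete Laplacian~\cite{CRSTV}. What we add is the use of $m$ independent walks, which keeps the weights positive at every order, and the observation that the resulting series can be estimated directly.

\head{Open questions.}
\begin{itemize}
\item Wang, Zhang, and Li asked whether $\tOh(\sqrt n)$ queries suffice for $\alpha>1$ at constant error. Corollary~\ref{cor:sharp}, like~\cite{XGWL}, gives this only for $\alpha\le2$. What is the right exponent for larger non-integer $\alpha$?
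\item Theorem~\ref{thm:main}, like \cite[Theorem~1]{WZL}, counts only queries. How few gates suffice to prepare the input-independent weight distributions used below?
\end{itemize}

\head{Organization.}
Section~\ref{sec:prelim} collects standard facts, and Section~\ref{sec:main} proves the identity and analyzes the algorithm. Sections~\ref{sec:large} and~\ref{sec:small} choose its one parameter, which completes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:app} derives two further known bounds from the same identity.

\head{Notation.}
The order $\alpha$ is fixed, and implied constants depend only on $\alpha$. The symbol $\tOh$ hides powers of $\log(n/\epsilon)$, and $\log$ has base $2$. We write $\N=\{1,2,\dots\}$, $[n]=\{1,\dots,n\}$, and $\|\kk\|_\infty=\max_lk_l$. We use $0^0=1$, so that $P_0=n$. The angle $\theta_i\in[0,\pi/2]$ is defined by $\sin^2\theta_i=p_i$.

\section{Preliminaries}\label{sec:prelim}

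\subsection{Amplitude estimation}

The \emph{acceptance probability} of a unitary circuit $\A$ is the probability that a designated qubit of $\A\ket{\mathbf0}$ is measured as $1$.

\begin{theorem}[Amplitude estimation {\cite[Theorem 12]{BHMT}}]\label{thm:AE}
Let $\A$ have acceptance probability $a$, and let $T\in\N$. With $\Oh(T)$ uses of $\A$ and $\A^\dagger$, one can output a number $\hat a$ such that $|\hat a-a|\le2\pi\sqrt{a(1-a)}/T+\pi^2/T^2$ with probability at least $8/\pi^2$.
\end{theorem}

The second error term can be removed. This is known in greater generality~\cite{KO}, and the case we need has a direct proof.

\begin{lemma}\label{lem:AE}
Let $\A$ have acceptance probability $a$, and let $M\ge1$ and $0<\delta\le1/3$. With $\Oh(M\log(1/\delta))$ uses of $\A$ and $\A^\dagger$, one can output $\tilde a$ such that $|\tilde a-a|\le\sqrt a/M$ with probability at least $1-\delta$.
\end{lemma}

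\begin{proof}
Take $T=\lceil4\pi M\rceil$ and $h=\pi/T\le1/(4M)$. With probability at least $1-\delta$, the median $\hat a$ of $\Oh(\log(1/\delta))$ runs of Theorem~\ref{thm:AE} satisfies $|\hat a-a|\le2h\sqrt a+h^2$. Output $\tilde a=\max\{0,\hat a-h^2\}$. Then $\tilde a-a\le2h\sqrt a$, and
\[
a-\tilde a\le\min\{a,\ 2h\sqrt a+2h^2\}\le4h\sqrt a .
\]
For the last step, use the first entry of the minimum if $\sqrt a\le h$, and the second otherwise.
\end{proof}

\subsection{Grover coins}

Let $\Pi_i=\ket i\bra i\otimes I$, and let $G_i=(2\ket\psi\bra\psi-I)(I-2\Pi_i)$ be the Grover iterate that marks $i$. It rotates the plane spanned by $\Pi_i\ket\psi$ and $(I-\Pi_i)\ket\psi$ by the angle $2\theta_i$. Hence
\begin{equation}\label{eq:grover}
\bra\psi G_i^t\ket\psi=\cos(2t\theta_i)\qquad(t\in\mathbb Z).
\end{equation}
This also holds for $p_i=0$ and $p_i=1$, where $G_i\ket\psi=\ket\psi$ and $G_i\ket\psi=-\ket\psi$, respectively.

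\begin{lemma}\label{lem:coin}
For each $K\in\N$ there is a circuit with at most $2K$ queries that, given $i\in[n]$ and an integer $0\le k<K$ in control registers, outputs $1$ with probability $\sin^2(k\theta_i)$.
\end{lemma}

\begin{proof}
Since $2\ket\psi\bra\psi-I=U(2\ket{\mathbf0}\bra{\mathbf0}-I)U^\dagger$, a controlled $G_i$ costs two queries, with all controls placed on the two query-free reflections. A controlled $G_i^k$ consists of $K-1$ such steps, of which the $t$-th is active only if $t\le k$. Prepare $\ket\psi$ with one more query and run the Hadamard test for $G_i^k$. By Eq.~\eqref{eq:grover}, it outputs $1$ with probability $(1-\cos(2k\theta_i))/2=\sin^2(k\theta_i)$.
\end{proof}

\subsection{Power sums}

H\"older's inequality (for $\gamma<\alpha$) and the monotonicity of $\ell_q$-norms (for $\gamma\ge\alpha$) give
\begin{equation}\label{eq:holder}
P_\gamma\le n^{\max\{0,\,1-\gamma/\alpha\}}\,P_\alpha^{\gamma/\alpha}\qquad(\gamma>0).
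\end{equation}
Taking $\gamma=1$ shows that $P_\alpha\ge n^{1-\alpha}$ if $\alpha>1$, and that $P_\alpha\ge1$ if $\alpha<1$.

We have $|\log(1+x)|\le2|x|$ for $|x|\le1/2$. So $(\log\widetilde P)/(1-\alpha)$ is within $\epsilon\in(0,1)$ of $H_\alpha(\p)$ as soon as
\begin{equation}\label{eq:goal}
\frac{|\widetilde P-P_\alpha|}{P_\alpha}\le\frac{\min\{1,|1-\alpha|\}}2\,\epsilon .
\end{equation}

\section{Main Algorithm}\label{sec:main}

From now on $m:=\lceil2\alpha\rceil$. In particular, $m>\alpha$.

\subsection{Writing a power in terms of Grover coins}

The model for the next lemma is the Fourier series $|\sin\theta|=\frac8\pi\sum_{k\ge1}\frac{\sin^2(k\theta)}{4k^2-1}$, which is the case $\alpha=1/2$.

\begin{lemma}\label{lem:identity}
There are weights $w_\kk>0$, indexed by $\kk\in\N^m$ and depending only on $\alpha$, such that
\begin{align}
\sum_{\kk\in\N^m}w_\kk\prod_{l=1}^m\sin^2(k_l\theta)&=(\sin^2\theta)^\alpha&&\text{for all }\theta\in\mathbb R,\label{eq:identity}\\
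\sum_{\|\kk\|_\infty\ge K}w_\kk&=\Oh(K^{-2\alpha})&&\text{for all }K\ge1.\label{eq:tail}
\end{align}
\end{lemma}

\begin{proof}
For $s>0$, let $X_s$ be the difference of two independent Poisson variables of mean $s$, that is, the position of a continuous-time random walk on $\mathbb Z$. Then
\begin{equation}\label{eq:mgf}
\E\,e^{zX_s}=e^{s(e^z-1)}e^{s(e^{-z}-1)}=e^{2s(\cosh z-1)}\qquad(z\in\mathbb C).
\end{equation}

\noindent\textbf{The identity.}
Let $x=\sin^2\theta$. Setting $z=2\mathrm i\theta$ in Eq.~\eqref{eq:mgf} gives $\E\cos(2X_s\theta)=e^{-4sx}$, and therefore
\begin{equation}\label{eq:heat}
\sum_{k\ge1}\Pr\bigl[|X_s|=k\bigr]\sin^2(k\theta)=\frac{1-e^{-4sx}}2 .
\end{equation}
The substitution $u=sx$ shows that
\begin{equation}\label{eq:integral}
\int_0^\infty\Bigl(\frac{1-e^{-4sx}}2\Bigr)^m\frac{ds}{s^{1+\alpha}}=c\,x^\alpha,
\qquad\text{where}\quad
c:=\int_0^\infty\Bigl(\frac{1-e^{-4u}}2\Bigr)^m\frac{du}{u^{1+\alpha}} .
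\end{equation}
(For $x=0$ both sides vanish.) Here $0<c<\infty$ because $0<\alpha<m$. Define
\begin{equation}\label{eq:weights}
w_\kk:=\frac1c\int_0^\infty\prod_{l=1}^m\Pr\bigl[|X_s|=k_l\bigr]\,\frac{ds}{s^{1+\alpha}} .
\end{equation}
Insert Eq.~\eqref{eq:heat} into Eq.~\eqref{eq:integral} and expand the $m$-th power. All terms are nonnegative, so the sum and the integral may be exchanged. This gives Eq.~\eqref{eq:identity}.

\noindent\textbf{The tail.}
Expand Eq.~\eqref{eq:mgf} as $\sum_{j\ge0}(2s)^j(\cosh z-1)^j/j!$. Since $\cosh z-1$ vanishes to second order at $0$, only the terms $1\le j\le m$ contribute to the coefficient of $z^{2m}$. Thus $\E X_s^{2m}=\Oh(\max\{s,s^m\})$. Also $\Pr[X_s\ne0]\le\min\{1,2s\}$. A union bound over the coordinate that is at least $K$, followed by Markov's inequality, gives
\begin{align*}
\sum_{\|\kk\|_\infty\ge K}\ \prod_{l=1}^m\Pr\bigl[|X_s|=k_l\bigr]
&\le m\Pr\bigl[|X_s|\ge K\bigr]\Pr[X_s\ne0]^{m-1}\\
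&\le m\,\frac{\E X_s^{2m}}{K^{2m}}\,\min\{1,2s\}^{m-1}=\Oh\bigl((s/K^2)^m\bigr).
\end{align*}
The left side is also at most $1$. By Eq.~\eqref{eq:weights}, the sum in Eq.~\eqref{eq:tail} is therefore at most a constant times
\[
\int_0^\infty\min\{1,(s/K^2)^m\}\,\frac{ds}{s^{1+\alpha}}=\Bigl(\frac1{m-\alpha}+\frac1\alpha\Bigr)K^{-2\alpha}.
\]
The case $K=1$ shows in particular that every $w_\kk$ is finite.
\end{proof}

\subsection{Estimating the power sum}

For $K=2,4,8,\dots$, let
\begin{equation}\label{eq:groups}
B_K:=\{\kk\in\N^m:K/2\le\|\kk\|_\infty<K\},\qquad
W_K:=\sum_{\kk\in B_K}w_\kk,\qquad
S_K:=\sum_{i=1}^n\sum_{\kk\in B_K}\frac{w_\kk}{W_K}\prod_{l=1}^m\sin^2(k_l\theta_i).
\end{equation}
The finite sets $B_K$ partition $\N^m$. By Lemma~\ref{lem:identity}, we have $P_\alpha=\sum_KW_KS_K$ and $W_K=\Oh(K^{-2\alpha})$. Algorithm~\ref{algo:main} estimates the first $J$ terms of this sum.

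\begin{algorithm}[ht]
\KwIn{A budget $Q=2^J$ with $J\in\N$.}
\KwOut{An estimate $\widetilde P$ of $P_\alpha$.}
\For{$K=2,4,\dots,Q$}{
Let $\A_K$ be the following circuit. Prepare $\sum_{i\in[n]}\sum_{\kk\in B_K}\sqrt{w_\kk/(nW_K)}\,\ket i\ket\kk$, run Lemma~\ref{lem:coin} on $(i,k_1),\dots,(i,k_m)$ with separate work registers, and accept if all $m$ outputs are $1$\;
Apply Lemma~\ref{lem:AE} to $\A_K$ with $M=JQ/K$ and $\delta=1/(3J)$, and call the result $\tilde a_K$\;
}
\Return $\widetilde P=n\sum_{K\le Q}W_K\tilde a_K$\;
\caption{Estimating $P_\alpha$ with Grover coins.}
\label{algo:main}
\end{algorithm}

\begin{proposition}\label{prop:main}
Algorithm~\ref{algo:main} makes $\Oh(QJ^2\log(3J))$ queries. With probability at least $2/3$,
\[
|\widetilde P-P_\alpha|=
\begin{cases}
\Oh\bigl(\sqrt{nP_{2\alpha-1}}/Q+n/Q^{2\alpha}\bigr)&\text{if }\alpha>1/2,\\[2pt]
\Oh\bigl(n/Q^{2\alpha}\bigr)&\text{if }\alpha\le1/2.
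\end{cases}
\]
\end{proposition}

\begin{proof}
\textbf{Complexity.}
The superposition over $(i,\kk)$ does not depend on $\p$, so $\A_K$ makes at most $2mK$ queries. It is used $\Oh((JQ/K)\log(3J))$ times, and there are $J$ values of $K$.

\noindent\textbf{Correctness.}
The omitted terms are those with $\|\kk\|_\infty\ge Q$, so Eq.~\eqref{eq:tail} gives
\begin{equation}\label{eq:trunc}
0\le P_\alpha-\sum_{K\le Q}W_KS_K\le n\sum_{\|\kk\|_\infty\ge Q}w_\kk=\Oh(n/Q^{2\alpha}).
\end{equation}
Since $|\sin(k\theta)|\le k|\sin\theta|$ for $k\in\N$, each factor $\sin^2(k_l\theta_i)$ in $S_K$ is at most $\min\{1,K^2p_i\}$. Hence
\begin{equation}\label{eq:S}
S_K\le\sum_{i=1}^n\min\{1,K^2p_i\}^m\le K^{2\gamma}P_\gamma\qquad\text{for every }\gamma\in[0,m].
\end{equation}
In $\A_K$ the registers holding $i$ and $\kk$ act only as controls, so its acceptance probability is exactly $S_K/n$. With probability at least $2/3$, all $J$ applications of Lemma~\ref{lem:AE} succeed. In that case, for every $K\le Q$,
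\begin{equation}\label{eq:level}
W_K\,|n\tilde a_K-S_K|\le W_K\sqrt{nS_K}\,\frac K{JQ}
=\Oh\Bigl(\frac{K^{1+\gamma-2\alpha}\sqrt{nP_\gamma}}{JQ}\Bigr).
\end{equation}
If $\alpha>1/2$, take $\gamma=2\alpha-1$. The power of $K$ disappears, and the $J$ errors add up to $\Oh(\sqrt{nP_{2\alpha-1}}/Q)$. If $\alpha\le1/2$, take $\gamma=0$. Then $K^{1-2\alpha}\le Q^{1-2\alpha}$, and the errors add up to $\Oh(n/Q^{2\alpha})$. Adding Eq.~\eqref{eq:trunc} finishes the proof.
\end{proof}

It remains to choose $Q$. Below, $C\ge1$ is a sufficiently large constant depending only on $\alpha$. The implied constants in the error bounds do not depend on $C$.

\section{R\'enyi Entropy Estimation ($\alpha>1$)}\label{sec:large}

\begin{theorem}\label{thm:large}
For $\alpha>1$ and $\epsilon\in(0,1)$, Algorithm~\ref{algo:main} yields an estimate of $H_\alpha(\p)$ with additive error $\epsilon$, with probability at least $2/3$, using $\tOh(n^{1-\frac1{2\alpha}}/\epsilon)$ queries.
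\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:holder}, $P_{2\alpha-1}\le P_\alpha^{2-1/\alpha}$ and $P_\alpha\ge n^{1-\alpha}$. So Proposition~\ref{prop:main} gives
\[
\frac{|\widetilde P-P_\alpha|}{P_\alpha}
=\Oh\Bigl(\frac{\sqrt n}{Q\,P_\alpha^{1/(2\alpha)}}+\frac n{Q^{2\alpha}P_\alpha}\Bigr)
=\Oh\Bigl(\frac{n^{1-\frac1{2\alpha}}}Q+\Bigl(\frac{\sqrt n}Q\Bigr)^{2\alpha}\Bigr).
\]
Let $Q$ be the least power of two that is at least $Cn^{1-\frac1{2\alpha}}/\epsilon$. Then $Q\ge C\sqrt n/\epsilon$, so both terms are at most $\epsilon/C$, and Eq.~\eqref{eq:goal} holds.
\end{proof}

\section{R\'enyi Entropy Estimation ($0<\alpha<1$)}\label{sec:small}

\begin{theorem}\label{thm:small}
For $0<\alpha<1$ and $\epsilon\in(0,1)$, Algorithm~\ref{algo:main} yields an estimate of $H_\alpha(\p)$ with additive error $\epsilon$, with probability at least $2/3$, using $\tOh(n^{\frac1{2\alpha}}/\epsilon^{\max\{1,\frac1{2\alpha}\}})$ queries.
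\end{theorem}

\begin{proof}
Recall that $P_\alpha\ge1$. If $\alpha\le1/2$, let $Q$ be the least power of two that is at least $(Cn/\epsilon)^{\frac1{2\alpha}}$. By Proposition~\ref{prop:main}, the relative error is $\Oh(n/Q^{2\alpha})=\Oh(\epsilon/C)$.

If $1/2<\alpha<1$, Eq.~\eqref{eq:holder} gives $nP_{2\alpha-1}\le n^{1/\alpha}P_\alpha^{2-1/\alpha}\le n^{1/\alpha}P_\alpha^2$. So Proposition~\ref{prop:main} gives
\[
\frac{|\widetilde P-P_\alpha|}{P_\alpha}=\Oh\Bigl(\frac{n^{\frac1{2\alpha}}}Q+\Bigl(\frac{n^{\frac1{2\alpha}}}Q\Bigr)^{2\alpha}\Bigr).
\]
Let $Q$ be the least power of two that is at least $Cn^{\frac1{2\alpha}}/\epsilon$. Since $2\alpha>1$, both terms are at most $\epsilon/C$. In either case Eq.~\eqref{eq:goal} holds.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Applications}\label{sec:app}

For $\alpha>1$ it pays to draw $i$ from $\p$. We show that this change recovers two recent results.

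\subsection{Drawing the index from the distribution}

\begin{lemma}\label{lem:fejer}
For $K=2,4,8,\dots$, there is a circuit $\A_K'$ with $\Oh(K)$ queries and acceptance probability $S_K/K^2$.
\end{lemma}

\begin{proof}
Prepare $\kk$ as in $\A_K$, and take $i$ from the label register of a copy of $\ket\psi$. Keep the coins for $k_2,\dots,k_m$, and replace the coin for $k_1$ by two tests. The first is a query-free coin of bias $k_1^2/K^2$. The second prepares $k_1^{-1/2}\sum_{t=0}^{k_1-1}\ket t\ket\psi$ in new registers, applies $G_i^t$ as in the proof of Lemma~\ref{lem:coin}, and checks that the $t$-register is still in its initial state. For $p_i>0$, Eq.~\eqref{eq:grover} shows that this check passes with probability
\[
\Bigl\|\frac1{k_1}\sum_{t=0}^{k_1-1}G_i^t\ket\psi\Bigr\|^2
=\frac1{k_1^2}\sum_{t,t'=0}^{k_1-1}\cos\bigl(2(t-t')\theta_i\bigr)
=\frac1{k_1^2}\Bigl|\sum_{t=0}^{k_1-1}e^{2\mathrm it\theta_i}\Bigr|^2
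=\frac{\sin^2(k_1\theta_i)}{k_1^2\,p_i}.
\]
Given $\kk$, the probability of drawing $i$ and passing both tests is thus $\sin^2(k_1\theta_i)/K^2$. This is also true when $p_i=0$. Accept if both tests pass and the other $m-1$ coins show $1$. Summing over $i$ and averaging over $\kk$ gives $S_K/K^2$.
\end{proof}

Run Algorithm~\ref{algo:main} with $\A_K'$ in place of $\A_K$, and return $\widetilde P'=\sum_{K\le Q}K^2W_K\tilde a_K$. The query bound is unchanged. With probability at least $2/3$, Eq.~\eqref{eq:level} holds with $K^2$ in place of the factor $n$:
\begin{equation}\label{eq:level2}
W_K\,|K^2\tilde a_K-S_K|=\Oh\Bigl(\frac{K^{2+\gamma-2\alpha}\sqrt{P_\gamma}}{JQ}\Bigr)
\qquad\text{for all }K\le Q\text{ and }\gamma\in[0,m].
\end{equation}

\subsection{A sharper bound, and distributions with small support}

The case $r=n$ of the next statement is the bound of \cite[Theorem~1]{XGWL} for distributions and $\alpha>1$.

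\begin{corollary}\label{cor:sharp}
Let $\alpha>1$ and $\epsilon\in(0,1)$, and suppose that $\p$ is known to have at most $r$ nonzero entries. Then $\tOh(r^{\max\{1/2,\,1-1/\alpha\}}/\epsilon)$ queries suffice to estimate $H_\alpha(\p)$ to additive error $\epsilon$ with probability at least $2/3$.
\end{corollary}

\begin{proof}
Zero entries contribute nothing to Eqs.~\eqref{eq:holder} and~\eqref{eq:trunc}, so both hold with $r$ in place of $n$. Take $\gamma=2\alpha-2$ in Eq.~\eqref{eq:level2} to get $|\widetilde P'-P_\alpha|=\Oh(\sqrt{P_{2\alpha-2}}/Q+r/Q^{2\alpha})$. By Eq.~\eqref{eq:holder} and $P_\alpha\ge r^{1-\alpha}$,
\[
\frac{\sqrt{P_{2\alpha-2}}}{P_\alpha}\le r^{\max\{0,\frac1\alpha-\frac12\}}P_\alpha^{-1/\alpha}\le r^{\max\{\frac12,1-\frac1\alpha\}},
\qquad
\frac r{Q^{2\alpha}P_\alpha}\le\Bigl(\frac{\sqrt r}Q\Bigr)^{2\alpha}.
\]
So Eq.~\eqref{eq:goal} holds once $Q\ge Cr^{\max\{1/2,\,1-1/\alpha\}}/\epsilon$.
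\end{proof}

\subsection{Tsallis entropy}

The Tsallis entropy is $(P_\alpha-1)/(1-\alpha)$, so estimating it amounts to estimating $P_\alpha$ additively. We recover the near-optimal bound of~\cite{CGLWW}, which does not depend on $n$.

\begin{corollary}
For $\alpha>1$ and $\epsilon\in(0,1)$, one can estimate $P_\alpha$ to additive error $\epsilon$, with probability at least $2/3$, using $\epsilon^{-\max\{1,\frac1{2\alpha-2}\}}$ queries up to a factor polylogarithmic in $2/\epsilon$.
\end{corollary}

\begin{proof}
Eq.~\eqref{eq:S} with $\gamma=1$ gives $S_K\le K^2$. The omitted terms are then bounded by a geometric series: $\sum_{K>Q}W_KS_K=\Oh(Q^{2-2\alpha})$. In Eq.~\eqref{eq:level2}, take $\gamma=\max\{1,2\alpha-2\}$. Then $P_\gamma\le1$ and the exponent of $K$ is nonnegative, so the $J$ errors add up to $\Oh(Q^{1+\gamma-2\alpha})$. The total error is $\Oh(Q^{-\min\{1,2\alpha-2\}})$, which is at most $\epsilon$ once $Q\ge(C/\epsilon)^{\max\{1,\frac1{2\alpha-2}\}}$.
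\end{proof}

\begin{thebibliography}{99}

\bibitem{AOST} J. Acharya, A. Orlitsky, A. T. Suresh, and H. Tyagi, ``Estimating R\'enyi entropy of discrete distributions,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~1, 2017.

\bibitem{WZL} X. Wang, S. Zhang, and T. Li, ``A quantum algorithm framework for discrete probability distributions with applications to R\'enyi entropy estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, no.~5, 2024. arXiv:2212.01571.

\bibitem{XGWL} Z. Xiong, C. Gao, Q. Wang, and L. Li, ``Towards quantum query-optimal R\'enyi entropy estimation,'' arXiv:2610.19936, 2026.

\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe, ``Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics,'' in \emph{Proc. STOC}, 2019.

\bibitem{BHMT} G. Brassard, P. H{\o}yer, M. Mosca, and A. Tapp, ``Quantum amplitude amplification and estimation,'' \emph{Contemp. Math.}, vol.~305, pp.~53--74, 2002.

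\bibitem{GL} A. Gily\'en and T. Li, ``Distributional property testing in a quantum world,'' in \emph{Proc. ITCS}, 2020.

\bibitem{LW} T. Li and X. Wu, ``Quantum query complexity of entropy estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~5, 2019.

\bibitem{SJ} M. Shin and K. Jeong, ``Near optimal quantum algorithm for estimating Shannon entropy,'' arXiv:2509.07452, 2025.

\bibitem{CGLWW} K. Chen, M. Gao, T. Li, Q. Wang, and X. Wang, ``Quantum multi-level estimation of functionals of discrete distributions,'' in \emph{Proc. ICALP}, 2026. arXiv:2605.03685.

\bibitem{HLZWZ} J. Huang, C. Li, L.-F. Zhang, Y. Wu, and Y. Zhang, ``Breaking the multiplicative overhead in quantum entropy estimation,'' arXiv:2609.40179, 2026.

\bibitem{GXL} C. Gao, Z. Xiong, and L. Li, ``Quantum Tsallis entropy estimation: near-optimal bounds and high-precision improvements,'' arXiv:2610.22983, 2026.

\bibitem{BBHT} M. Boyer, G. Brassard, P. H{\o}yer, and A. Tapp, ``Tight bounds on quantum searching,'' \emph{Fortschr. Phys.}, vol.~46, 1998.

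\bibitem{Heinrich} S. Heinrich, ``Quantum summation with an application to integration,'' \emph{J. Complexity}, vol.~18, no.~1, 2002.

\bibitem{Montanaro} A. Montanaro, ``Quantum speedup of Monte Carlo methods,'' \emph{Proc. R. Soc. A}, vol.~471, 2015.

\bibitem{Carne} T. K. Carne, ``A transmutation formula for Markov chains,'' \emph{Bull. Sci. Math.}, vol.~109, 1985.

\bibitem{AS} S. Apers and A. Sarlette, ``Quantum fast-forwarding: Markov chains and graph property testing,'' \emph{Quantum Inf. Comput.}, vol.~19, 2019. arXiv:1804.02321.

\bibitem{BBW} H. Berens, P. L. Butzer, and U. Westphal, ``Representation of fractional powers of infinitesimal generators of semigroups,'' \emph{Bull. Amer. Math. Soc.}, vol.~74, 1968.

\bibitem{CRSTV} \'O. Ciaurri, L. Roncal, P. R. Stinga, J. L. Torrea, and J. L. Varona, ``Nonlocal discrete diffusion equations and the fractional discrete Laplacian, regularity and applications,'' \emph{Adv. Math.}, vol.~330, 2018. arXiv:1608.08913.

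\bibitem{KO} R. Kothari and R. O'Donnell, ``Mean estimation when you have the source code; or, quantum Monte Carlo methods,'' in \emph{Proc. SODA}, 2023.

\end{thebibliography}

\end{document}
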